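# Model Checking Homogeneous Multi-agent Systems in Which Agents Join, Leave and Change Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homogeneous dynamic multi-agent systems (HDMAS) of De Masellis and Goranko, transitions depend on Presburger conditions on how many agents perform each action. The numbers of controllable and uncontrollable agents are supplied by the specification, and the system cannot change them. We study HDMAS with finitely many control states and *bounded churn*: every transition adds a fixed pair of integers to these two numbers. Such systems are concurrent games with two unbounded counters, which the guards can compare.

We consider pure strategies and an ATL\*-style logic with unrestricted quantification over initial numbers and parameters. Objectives may also constrain the current numbers, provided they do so monotonically. We prove that model checking is decidable, and that the numbers satisfying a formula form a computable Presburger set, in two settings. In the first, guards are arbitrary and a side whose number would become negative is defeated. In the second, guards ignore idle agents and numbers are truncated at zero. Truncation with arbitrary guards is undecidable, and so are the extensions with a third population or with proportional churn.

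The main step is a theorem on parity games whose moves are translations of $\mathbb Z^2$. If all tests are parametric Presburger sets closed under translation by $(1,-1)$, then the winning regions are effectively Presburger definable, uniformly in the parameters.

## 1 Introduction

**The framework.** De Masellis and Goranko [8] introduced HDMAS to reason about open systems of indistinguishable agents, such as electorates, networks and markets. Their formula $\langle\!\langle C,N\rangle\!\rangle\chi$ says that $C$ controllable agents can enforce $\chi$ against $N$ uncontrollable ones. Their leading scenario is a besieged fortress whose defenders and invaders receive reinforcements.

The formal semantics of [8] captures only part of this scenario. Agents may idle, and a nested operator may name new numbers, but $C$ and $N$ are constant along the plays over which an operator ranges. A battle cannot cost soldiers, a vote cannot admit a member, and an attack cannot corrupt a server. Accordingly, the model checking algorithm of [8] iterates over subsets of a finite state space.

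Here we let the transitions change the populations. Each transition adds a fixed vector to $(C,N)$. For example, $(1,0)$ is a reinforcement, $(-1,-1)$ is a skirmish and $(-1,1)$ is a defection. The configuration space becomes infinite, and fixpoint iteration need not terminate. Moreover, the guards can compare the two counters, and games with two counters are usually undecidable.

Homogeneity nevertheless makes verification possible. Since all agents have the same actions, the controller never loses by taking over an agent of the adversary. We show that this monotonicity in a single direction is enough, even though the system can test the total number of agents by arbitrary Presburger conditions.

The result depends on what happens when a transition removes more agents than a side has. It also depends on whether guards can count idle agents, as a quorum relative to the current membership does.

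| | guards ignore idle agents, as in [8] | arbitrary Presburger guards |
|---|---|---|
| the side that runs short is defeated | decidable | decidable |
| numbers are truncated at zero | decidable | undecidable |

In the three decidable cases we compute a Presburger description of all initial populations and parameter values that satisfy a specification. Specifications may use LTL objectives, nested strategic operators, monotone constraints on the current populations, and quantifiers without the polarity restriction of [8]. Throughout, there are finitely many control states, and strategies are pure and have perfect information. We give no elementary bound on the running time.

**Structure and content of the paper.** Section 2 defines the models. Section 3 presents the logic and introduces monotone counter games. Section 4 is the technical core. It shows that the boundary of a winning region consists of boundedly many almost straight pieces (Theorem 1), and uses this to compute the regions (Theorem 2). Section 5 derives the model checking result (Theorem 3). Section 6 proves the undecidability results (Theorem 4), and Section 7 concludes.

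**Related work.** The closest techniques come from simulation games on one-counter systems.

– Simulation between one-counter nets is decidable [2], and its boundaries lie in linear belts [14,13,15]. These are safety games, monotone in each of two counters, and their only tests are for non-negativity. Theorem 1 is a belt theorem for parity objectives, one direction of monotonicity, and arbitrary parametric Presburger tests with that monotonicity. Our Lemma 2 is the "black-white vector travel" of Jančar, Osička and Sawa [15], with their ranks replaced by a pair of winning strategies.

– Abdulla et al. [1] prove that energy games on one-counter automata have semilinear winning sets. They obtain decidability from two semi-decision procedures, which relies on the objective being a safety condition. Their combination of repeated column patterns with shifted strategies is a precursor of our Lemma 4. Their games have no parameters and no tests relating the two counters.

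– One-counter parity games are decidable [19]. Two-dimensional games with an exact target are not [18], and neither are five-dimensional total-payoff games [7].

– Open multi-agent systems [16] allow agents to join and leave, but their transitions do not count agents and their logic has no strategic operators. In parameterised concurrent games [4] and in population control [5], the number of agents is arbitrary but constant along a play.

## 2 Preliminaries and modelling framework

A *Presburger set* is a set definable in $(\mathbb Z,+,<,0,1)$. This theory is decidable and has effective quantifier elimination once congruences are added [12]. A set is *effectively Presburger* if a defining formula can be computed from the input.

Fix a finite set $Act$ of actions, including an idle action $\varepsilon$, and a counter $x_a$ for each $a\in Act$. An *action distribution* is a vector $\mathbf a\in\mathbb N^{Act}$. Its *size* is the sum of its entries.

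**Definition 1.** An **HDMAS with churn** consists of:

- a finite set $S$ of states, labelled with atomic propositions;
- a nonempty set $Act(s)\subseteq Act$ of available actions for each $s\in S$;
- a finite set of **transitions** $(s,g,d,s')$, where $s,s'\in S$, the **guard** $g$ is a Presburger formula over the action counters and a tuple of parameters, and $d\in\mathbb Z^2$ is the **update**.

For all parameter values, every distribution over $Act(s)$ must satisfy the guard of at least one transition from $s$. The model is **quiet** if $\varepsilon$ is available at every state and no guard mentions $x_\varepsilon$.

**Definition 2.** A **configuration** is a triple $(s,C,N)\in S\times\mathbb N^2$. In one round, the controller chooses a distribution $\mathbf a$ of size $C$ over $Act(s)$. The adversary chooses a distribution $\mathbf b$ of size $N$ over $Act(s)$, and a transition $(s,g,d,s')$ with $\mathbf a+\mathbf b\models g$. Let $(C',N')=(C,N)+d$. If $C',N'\ge0$, the next configuration is $(s',C',N')$. Otherwise the model follows one of two conventions.

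- **Defeat.** The play enters an absorbing configuration $\bot$ if $C'<0$, and an absorbing configuration $\top$ if $C'\ge0>N'$.
- **Truncation.** The next configuration is $(s',\max(C',0),\max(N',0))$.

A model is **admissible** if it uses defeat, or if it is quiet and uses truncation.

A strategy of the controller chooses $\mathbf a$ as a function of the history of configurations and transitions. Overlapping guards let the environment cause arrivals and departures. The finite models of [8] are quiet models in which every update is zero.

**Example 1.** A fortress has the actions *defend*, *attack* and $\varepsilon$. If $x_{attack}>2x_{defend}$, it is captured for good. Otherwise the siege continues with update $(-1,-1)$, under truncation.

Without the update, $C$ defenders would hold out against $N$ invaders exactly when $N\le2C$. With it, they hold out exactly when $N\le C$. Indeed, that inequality is preserved by each round, while if $N>C$ some invaders remain after the last defender has fallen.

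## 3 Logic for specification and verification of HDMAS with churn

### 3.1 Formal syntax and semantics

A set $Y\subseteq\mathbb Z^2$ is **monotone** if it is closed under adding $(1,-1)$. It is **strongly monotone** if it is closed under adding $(1,0)$ and under adding $(0,-1)$. A subset of $\mathbb N^2$ is (strongly) monotone *in $\mathbb N^2$* if it is closed under those of these steps that stay in $\mathbb N^2$.

Fix a set of variables ranging over $\mathbb N$ that includes the parameters of the model. A *term* is a variable or a numeral.

**Definition 3.** State formulae $\varphi$ and objectives $\chi$ are given by

$$\varphi::=p\mid\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists z\,\varphi\mid\langle\!\langle\tau_1,\tau_2\rangle\!\rangle\chi,$$

$$\chi::=\varphi\mid\beta\mid\langle\!\langle\bullet\rangle\!\rangle\chi\mid\chi\wedge\chi\mid\chi\vee\chi\mid\mathsf X\chi\mid\chi\,\mathsf U\,\chi\mid\chi\,\mathsf R\,\chi .$$

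Here $p$ is an atomic proposition, $\tau_1,\tau_2$ are terms, and $\alpha$ is a Presburger formula over the variables. The **population constraint** $\beta$ is a Presburger formula over the variables and two symbols for the current numbers of agents. For all values of the variables, $\beta$ must define a set that is monotone in $\mathbb N^2$, and strongly monotone in $\mathbb N^2$ if the model uses truncation. This requirement is decidable.

State formulae are evaluated at a state, under an assignment to the variables. The assignment also fixes the parameters in the guards. The formula $\langle\!\langle\tau_1,\tau_2\rangle\!\rangle\chi$ holds at $s$ if the controller has a strategy all of whose plays from $(s,\tau_1,\tau_2)$ satisfy $\chi$. The other clauses are standard.

An objective is read as an LTL formula whose **atoms** are its maximal subformulae of the forms $\varphi$, $\beta$ and $\langle\!\langle\bullet\rangle\!\rangle\chi$. At a configuration $(s,C,N)$:

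- $\varphi$ is evaluated at $s$;
- $\beta$ is evaluated at $(C,N)$;
- $\langle\!\langle\bullet\rangle\!\rangle\chi$ holds if $\langle\!\langle C,N\rangle\!\rangle\chi$ holds at $s$.

All atoms are true at $\top$ and false at $\bot$, following the weak and strong readings of interrupted paths in [9]. The operators $\mathsf F$ and $\mathsf G$ are defined as usual.

Since state formulae are closed under negation, every LTL property of states is an objective, as in ATL\* [3]. On the finite models of [8], the formulae of [8] keep their meaning, because positional strategies suffice for their objectives.

**Example 2.** In the model of Example 1, the formula $\forall z\,\langle\!\langle z,z\rangle\!\rangle\,\mathsf G\neg captured$ is true. The objective $\mathsf G(\neg captured\wedge\langle\!\langle\bullet\rangle\!\rangle\mathsf F\,relieved)$, in a richer model, asks the defenders to hold out while always keeping enough troops to be able to lift the siege.

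### 3.2 Monotonicity properties and counter games

Let $T$ be a set of transitions from $s$. Define $\mathrm{Force}_{s,T}$ as the set of $(C,N)\in\mathbb N^2$ for which there is $\mathbf a$ of size $C$ such that, for every $\mathbf b$ of size $N$, all transitions from $s$ enabled by $\mathbf a+\mathbf b$ belong to $T$. Both distributions are over $Act(s)$. This is a Presburger condition on $C$, $N$ and the parameters.

**Lemma 1.** $\mathrm{Force}_{s,T}$ *is monotone in $\mathbb N^2$. In a quiet model it is strongly monotone in $\mathbb N^2$.*

*Proof.* Let $\mathbf a$ be a witness for $(C,N)$, where $N\ge1$, and let $\mathbf e$ be the unit vector of an available action. Then $\mathbf a+\mathbf e$ is a witness for $(C+1,N-1)$, because $(\mathbf a+\mathbf e)+\mathbf b=\mathbf a+(\mathbf e+\mathbf b)$. In a quiet model an additional controllable agent can idle, and a missing uncontrollable agent has the same effect as an idle one. ∎

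**Definition 4.** A **monotone counter game** $\Gamma$ has a tuple $z$ of integer parameters and a finite set $Q$ of locations, each with a priority. Its positions are the pairs $(q,\xi)\in Q\times\mathbb Z^2$. There are three kinds of location.

- A **choice** belongs to one of the players, Eve and Adam. It has a finite nonempty set of edges $(q,d,q')$ with $d\in\mathbb Z^2$. Its owner picks an edge and moves to $(q',\xi+d)$.
- A **test** carries a subset of $\mathbb Z^2$, given by a Presburger formula with parameters $z$, that is monotone for every $z$. The play ends there, and Eve wins if $\xi$ belongs to the set.
- A **reset** sets a specified coordinate to $0$ and moves to a specified location. Resets are allowed only if all tests are strongly monotone for every $z$.

Eve wins an infinite play if the highest priority seen infinitely often is even.

Parity games are determined [10]. Write $W_q=W_q(z)$ for the set of points $\xi$ such that Eve wins from $(q,\xi)$. By copying a strategy to a shifted starting point, we see that $W_q$ is monotone. If all tests are strongly monotone, so is $W_q$, since translations and resets preserve the corresponding order.

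We will use the following fact several times: if some positions are made terminal and awarded to their true winners, then no position changes its winner.

**Lemma 2.** *Let $\Gamma$ have no resets. Suppose that Eve wins from $(q,\xi)$ and Adam wins from $(q,\eta)$. Then there is a finite path $q=q_0,\dots,q_m$ ending in a test, with cumulative displacements $d_0=0,\dots,d_m$, such that for every $i$ Eve wins from $(q_i,\xi+d_i)$ and Adam wins from $(q_i,\eta+d_i)$.*

*Proof.* Run two plays along the same edges. Eve's moves are dictated by her winning strategy in the play from $\xi$, and Adam's by his winning strategy in the play from $\eta$. Each player stays in their winning region in their own play. The two plays have different winners and the same sequence of priorities, so they are finite. ∎

## 4 Solving monotone counter games

In Sections 4.1 and 4.2, $\Gamma$ has no resets and $z$ is fixed. A quantity is **bounded** if it has an upper bound that is computable from $\Gamma$ and independent of $z$ and of the interval under consideration.

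We describe a point $(x,y)$ by its *column* $t=x+y$ and its *height* $y$. By monotonicity, each location $q$ has a **frontier** $F_q:\mathbb Z\to\mathbb Z\cup\{\pm\infty\}$ such that

$$\text{Eve wins from }(q,t,y)\iff y\le F_q(t).$$

Let $n=|Q|$, and let $D\ge1$ bound the change of column and of height along an edge. All intervals of columns are intervals of integers.

### 4.1 Finding a period

Frontiers can jump by unbounded amounts between adjacent columns. We first show that, apart from boundedly many places, they change little over a suitable period.

**Lemma 3.** *There are bounded positive integers $P_0,\Lambda_0$ and a partition of $\mathbb Z$ into a bounded number of intervals with the following property. On each residue class modulo $P_0$ within each interval, the frontier of each test is constantly $+\infty$, constantly $-\infty$, or affine with slope at most $\Lambda_0$ in absolute value.*

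*Proof.* Write a test as a Boolean combination of linear inequalities in $t,y,z$ and congruences modulo some $m$. Suppose its frontier $F$ is finite at $t$. Then $(t,F(t))$ passes the test and $(t,F(t)+m)$ fails it, so some inequality changes its truth value between these points. Hence $F(t)$ is the value of one of finitely many computable rational affine functions of $(t,z)$.

The set of $(t,z)$ on which $F$ equals a given one of these functions, or $+\infty$, or $-\infty$, is effectively Presburger. Eliminate quantifiers from all these conditions and let $P_0$ be a common multiple of the moduli. For the given $z$, cut $\mathbb Z$ wherever one of the resulting inequalities changes its truth value. ∎

**Lemma 4.** *There are bounded positive integers $w,\Lambda$ with the following property. Let $[l,r]$ be a finite subinterval of an interval from Lemma 3, with $r-l>2w$. Then there is a positive multiple $P\le w$ of $P_0$ such that, for all $q\in Q$ and $t\in[l+w,r-w]$,*

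$$F_q(t)=F_q(t+P)\in\{\pm\infty\}\quad\text{or both are finite and}\quad|F_q(t+P)-F_q(t)|\le\Lambda.\tag{1}$$

*Proof.* Put

$$c=2nD+nP_0+2,\qquad w=P_0c^{2nD}+D,\qquad\Lambda_1=nD(w+1)+w\Lambda_0,\qquad\Lambda=2\Lambda_1 .$$

Let $U$ be $[l,l+w]$ or $[r-w,r]$. The *reference values* of $U$ are the values of all frontiers at the $D$ columns on either side of $U$, and the values of the frontiers of tests at the first $P_0$ columns of $U$. There are at most $c-2$ of them.

We claim that every finite value $F_q(t)$ with $t\in U$ is within $\Lambda_1$ of a finite reference value. Apply Lemma 2 to the points $(t,F_q(t))$ and $(t,F_q(t)+1)$. Follow the path until it leaves $U$ or reaches a test. The lower point always lies on the frontier of the current location, so its height is determined by the location and the column. After deleting loops, at most $n(w+1)$ steps remain. If the path leaves $U$, its last height is a reference value. If it reaches a test inside $U$, its last height is within $w\Lambda_0$ of one. This proves the claim.

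Colour each pair $(q,t)\in Q\times U$ by such a reference value, or by $F_q(t)$ if that is infinite. For each $j\in\{0,P_0,\dots,c^{2nD}P_0\}$, record the $2nD$ colours in the two windows of $D$ columns that start at $l+j$ and at $r-w+j$. Two offsets $j<j'$ have the same record. Put $P=j'-j$. Then (1) holds for all locations in both windows at offset $j$. It also holds for all tests between these windows, by Lemma 3.

Suppose that (1) fails for some $q$ and some $t$ between the windows. Then, for some integer $y$, one of $F_q(t)$ and $F_q(t+P)$ is at least $y$ and the other is less than $y-\Lambda$. Apply Lemma 2 to the resulting winning point at height $y$ and losing point at height $y-\Lambda$. Condition (1) fails at every step of the path. The left column moves by at most $D$ per step, so it can neither enter a window nor jump over one. The path therefore ends in a test between the windows, a contradiction. ∎

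### 4.2 Straightening the frontiers

A function $F$ is **$K$-straight with slope $\sigma$** on a set if it is finite there and $|F(v)-F(u)-\sigma(v-u)|\le K$ for all $u,v$ in the set.

Fix $[l,r]$ and $P$ as in Lemma 4. Store $t\bmod P$ in the location and use $\lfloor t/P\rfloor$ as the new column. Edges are still translations by at most $D$ in each coordinate, so Lemma 2 still applies. Let $I$ be the interval of new columns whose $P$ old columns all lie in $[l+w,r-w]$.

Until the end of Lemma 8 we work with this folded game, and $n$ denotes its bounded number of locations. On $I$, each frontier is constantly infinite or satisfies $|F_q(t+1)-F_q(t)|\le\Lambda$. Let $Q'$ be the set of locations of the second kind. The frontiers of tests in $Q'$ are affine on $I$, with integer slopes. Put

$$R=nD,\qquad\lambda=2\Lambda+1,\qquad E=\lambda R .$$

For $q\in Q'$ and real $\gamma$, define the *level* and the *drop*

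$$G^\gamma_q(t)=F_q(t)-\gamma t,\qquad\Delta^\gamma_q(u,v)=G^\gamma_q(u)-G^\gamma_q(v).$$

If $|\gamma|\le\Lambda+1$, then $G_q^\gamma$ is $\lambda$-Lipschitz on $I$. If $\gamma=a/b$, then levels and drops are multiples of $1/b$. Also,

$$\Delta^\gamma_q(u,v)=\Delta^{\gamma'}_q(u,v)+(\gamma-\gamma')(v-u).\tag{2}$$

Let $J\subseteq I$ be an interval.

- A location $q\in Q'$ is **$(\gamma,K)$-steep** on $J$ if $\Delta^\gamma_q(u,v)\le K$ for all $u\le v$ in $J$. Here $K$ is always a positive integer. By (2), steepness is preserved when $\gamma$ decreases.
- A set $A\subseteq Q'$ is **isolated** on $J$ if, for all $q\in A$ and $q'\in Q'\setminus A$, either $F_{q'}>F_q+E$ throughout $J$ or $F_{q'}<F_q-E$ throughout $J$.

We will raise a lower bound on the slopes from $-\Lambda$ to $\Lambda$, setting aside straight pieces as they appear. The game enters only through the next lemma.

**Lemma 5.** *Let $A$ be isolated on $J$, let $q\in A$, and let $\theta$ be irrational. Let $u,v\in J$ be at distance at least $R$ from both ends of $J$. Then there are $q'\in A$ and $u',v'$ with $|u'-u|\le R$ and $|v'-v|\le R$ such that:*

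1. $F_{q'}(u)\ge F_q(u)-E$ *and* $F_{q'}(v)\le F_q(v)+E$;
2. $\Delta^\theta_{q'}(u',v')\ge\Delta^\theta_q(u,v)$, *with strict inequality unless $q'$ is a test.*

*Proof.* Apply Lemma 2 to $(u,F_q(u))$ and $(v,F_q(v)+1)$. Stop as soon as the path reaches a test, or revisits a location with a different displacement. Call this location $q'$. Before that moment every loop has displacement zero. Hence every displacement seen so far is a sum of at most $n$ edge vectors, and has entries at most $R$ in absolute value.

Each displacement $(e,f)$ with which $q'$ has been visited satisfies

$$F_{q'}(u+e)\ge F_q(u)+f,\qquad F_{q'}(v+e)\le F_q(v)+f.\tag{3}$$

Thus $F_{q'}$ is not constantly infinite on $I$, so $q'\in Q'$. The Lipschitz bound turns (3) into claim 1, and isolation then gives $q'\in A$.

If $q'$ is a test, take $u'=u+e$ and $v'=v+e$. Otherwise (3) holds for two distinct displacements $(e,f)$ and $(e',f')$. As $\theta$ is irrational, we can order them so that $f-\theta e>f'-\theta e'$. Take $u'=u+e$ and $v'=v+e'$. By (3), the drop increases by at least $(f-\theta e)-(f'-\theta e')>0$. ∎

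The next lemma lets us move past a slope with a large denominator without cutting the interval.

**Lemma 6.** *Let $\gamma'=a'/b'$ and $\gamma=a/b$ lie in $[-\Lambda,\Lambda]$, with $\gamma-\gamma'=1/(bb')$ and $b'\ge4nR$. Let $A$ be isolated on $J$. Suppose that all members of $A$ are $(\gamma',K)$-steep on $J$ and that all tests in $A$ have slope at least $\gamma$. Then all members of $A$ are $(\gamma,K')$-steep on $J$, where*

$$k=4n(bK+1)+1,\qquad K'=\lambda(3k+2)R+1 .$$

*Proof.* Write $J=[l,r]$, and suppose that some member of $A$ has $\Delta^\gamma(u,v)>K'$ with $u\le v$ in $J$. Then $r-l>(3k+2)R$. For $0\le j\le k$ put

$$J_j=[\,l+(k-j)R,\ r-(k-j)R\,].$$

Choose an irrational $\theta<\gamma$ with $(\gamma-\theta)|J|<1$. Let $\mu_j$ be the maximum of $\Delta^\theta_q(u,v)$ over $q\in A$ and $u\le v$ in $J_j$, and let $(q_j,u_j,v_j)$ attain it.

Moving the endpoints of the assumed drop into $J_0$ costs at most $2\lambda kR$, and replacing $\gamma$ by $\theta$ costs less than $1$. Hence $\mu_j\ge\mu_0>\lambda(k+2)R$, and so

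$$v_j-u_j>(k+2)R.\tag{4}$$

For $j<k$, apply Lemma 5 to $(q_j,u_j,v_j)$. It gives $q'\in A$ and $u'<v'$ in $J_{j+1}$ with a positive $\theta$-drop. The tests in $A$ have slope greater than $\theta$, so $q'$ is not a test. Therefore $\mu_{j+1}>\mu_j$.

It follows that, for each $j\in\{1,\dots,k\}$, either $u_j$ lies to the left of $J_{j-1}$ or $v_j$ lies to the right of $J_{j-1}$. Call $j$ a *left index* in the first case and a *right index* in the second.

Let $j$ be a left index and let $u_j<t\le l+kR$. By (4) we have $t<v_j$, so maximality gives $\Delta^\theta_{q_j}(u_j,t)\ge0$. By (2), $\Delta^\gamma_{q_j}(u_j,t)$ is positive, hence at least $1/b$.

Now suppose that $h$ left indices have the same location $q$. Their points $u_j$ are distinct and lie in $[l,l+kR]$. The $\gamma$-drop of $q$ from the leftmost to the rightmost is thus at least $(h-1)/b$. By steepness and (2), it is at most $K+kR/(bb')$. So $h\le bK+1+kR/b'$.

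The same bound holds for right indices, using $\Delta^\theta_{q_j}(t,v_j)\ge0$ for $r-kR\le t<v_j$. Summing over both sides and all locations gives

$$k\le2n(bK+1)+2nkR/b'\le2n(bK+1)+k/2 ,$$

contrary to the choice of $k$. ∎

At a slope with a small denominator, frontiers can have long straight stretches. We show that these occur only near boundedly many levels.

**Lemma 7.** *Let $\rho=a/b\in[-\Lambda,\Lambda]$. Let $A$ be isolated on $J=[l,r]$, with all members $(\rho,K)$-steep on $J$. Write $G_q$ for $G_q^\rho$, and put*

$$k=n\big(b(K+1)+1\big),\qquad L=kR+b(K+1),\qquad H=k(E+2K+1).$$

*Suppose that $q\in A$, $[m-L,m+L]\subseteq J$ and $G_q(m+L)-G_q(m-L)\le1$. Then $G_q(m)$ is within $H$ of $G_{q'}(l)$ or of $G_{q'}(r)$ for some $q'\in A$.*

*Proof.* Choose an irrational $\theta>\rho$ with $(\theta-\rho)|J|<1/b$. For $0\le j\le k$ put

$$U_j=[\,l,\ m-L+jR\,],\qquad V_j=[\,m+L-jR,\ r\,].$$

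We construct locations $q_0=q,q_1,\dots$ in $A$. Given $q_j$, let $u_j$ maximise $G^\theta_{q_j}$ on $U_j$, and let $v_j$ minimise it on $V_j$. These points are unique because $\theta$ is irrational. Stop if $q_j$ is a test, or $u_j<l+R$, or $v_j>r-R$. Otherwise, if $j<k$, obtain $q_{j+1}$ by applying Lemma 5 to $(q_j,u_j,v_j)$.

The points given by Lemma 5 lie in $U_{j+1}$ and $V_{j+1}$. So the numbers $\Delta^\theta_{q_j}(u_j,v_j)$ never decrease, and they increase strictly except possibly on arrival at a test. The first of them is at least $-1$. By (2) and the choice of $\theta$, the corresponding $\rho$-drops exceed $-1-1/b$. As they are multiples of $1/b$,

$$-1\le\Delta^\rho_{q_j}(u_j,v_j)\le K.\tag{5}$$

*The construction stops at some $j<k$.* Suppose that $q_i=q_j$ with $i<j$. This location is not a test, so the $\theta$-drop has increased and $(u_j,v_j)\ne(u_i,v_i)$. If $u_j\ne u_i$, then $u_j\in U_j\setminus U_i$. Thus $u_j$ lies to the right of $u_i$ and has a higher $\theta$-level, hence a higher $\rho$-level. Likewise, if $v_j\ne v_i$, then $v_j$ lies to the left of $v_i$ and has a lower $\rho$-level.

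So the $\rho$-drop has increased by at least $1/b$. By (5), each location occurs at most $b(K+1)+1$ times. The sequence therefore has at most $k$ terms.

*The level at $m$ changes little.* By (5) and steepness, both $G_{q_j}(u_j)$ and $G_{q_j}(v_j)$ are within $K+1$ of $G_{q_j}(m)$. Steepness and Lemma 5(1) now give

$$G_{q_{j+1}}(m)\ge G_{q_{j+1}}(u_j)-K\ge G_{q_j}(u_j)-E-K\ge G_{q_j}(m)-(E+2K+1).$$

Using $v_j$ instead gives $G_{q_{j+1}}(m)\le G_{q_j}(m)+(E+2K+1)$.

*The last location is the required one.* Let $q'=q_j$ be the last location. If $u_j<l+R$, then $|G_{q'}(l)-G_{q'}(m)|\le E+K+1$. The case $v_j>r-R$ is symmetric.

If $q'$ is a test, with integer slope $\sigma$, its drop in (5) is $(\rho-\sigma)(v_j-u_j)$. Since $v_j-u_j\ge2b(K+1)$, this forces $\sigma=\rho$, and then $G_{q'}(l)=G_{q'}(m)$. Adding up the changes of level proves the lemma. ∎

Let $\mathcal F$ be the set of fractions in $[-\Lambda,\Lambda]$ with denominator at most $4nR$. Consecutive members $a/b<a^+/b^+$, in lowest terms, have the usual Farey properties $a^+b-ab^+=1$ and $b+b^+>4nR$.

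**Lemma 8.** *The interval $I$ can be partitioned into a bounded number of intervals, on each of which every $F_q$ with $q\in Q'$ is $K$-straight with a slope in $\mathcal F$. The constant $K$ is bounded.*

*Proof.* We prove the following statement for each $\rho\in\mathcal F$, in increasing order.

> There are a bounded $K$ and a partition of $I$ into a bounded number of intervals $J$, each with a set $A$ isolated on $J$, such that the members of $A$ are $(\rho,K)$-steep on $J$ and the frontiers of $Q'\setminus A$ are $K$-straight on $J$ with slopes in $\mathcal F$.

A single column satisfies the condition with $A=\emptyset$, so we may discard boundedly many columns at each step. For $\rho=-\Lambda$, take $J=I$ and $A=Q'$. For $\rho=\Lambda$ the statement proves the lemma, because $\Delta_q^\Lambda(u,v)\ge0$ whenever $u\le v$.

Assume the statement for $\rho=a/b$, and let $\rho^+=a^+/b^+$ be the next fraction. Fix $J=[l,r]$ and its set $A$. Take $L$, $H$ and $G_q$ from Lemma 7.

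*Setting aside the pieces of slope $\rho$.* Let $h$ range over the at most $2n$ values $G_{q'}(l)$ and $G_{q'}(r)$ with $q'\in A$. For $q\in A$, let $J_{q,h}$ be the smallest interval containing all $m\in J$ with $|G_q(m)-h|\le H$. By steepness, $|G_q-h|\le H+K$ throughout $J_{q,h}$. Cut $J$ at the ends of all these intervals.

On a resulting piece $J'$, let $A'$ consist of those $q\in A$ for which $J'$ misses every $J_{q,h}$. The frontiers of $A\setminus A'$ are $2(H+K)$-straight on $J'$ with slope $\rho$. For $q\in A'$, Lemma 7 shows that $G_q$ rises by more than $1$ over every stretch of length $2L$ in $J'$. Hence $q$ is $(\rho+\frac1{2L},K+1)$-steep on $J'$.

*Restoring isolation.* Let $q\in A'$ and $q'\in A\setminus A'$. Between columns $u\le v$ of $J'$, the difference $F_q-F_{q'}$ increases by at least

$$\frac{v-u}{2L}-(K+1)-2(H+K).$$

So it lies in $[-E,E]$ at only boundedly many columns. Discard these columns. The difference changes by at most $2\Lambda<E$ per column, so $A'$ is isolated on each remaining piece.

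Discard also the pieces of length at most $2L(K+1)$. On a longer piece, steepness forces every test in $A'$ to have slope greater than $\rho$. That slope is an integer, so it is at least $\rho^+$.

*Reaching $\rho^+$.* For $0\le i\le2L$, put

$$b_i=ib+b^+,\qquad\gamma_i=(ia+a^+)/b_i .$$

Then $\gamma_0=\rho^+$ and $\gamma_{2L}=\rho+1/(bb_{2L})\le\rho+\frac1{2L}$. For $i\ge1$ we have $\gamma_{i-1}-\gamma_i=1/(b_{i-1}b_i)$ and $b_i>4nR$. Starting from $\gamma_{2L}$, apply Lemma 6 a total of $2L$ times on each remaining piece. This shows that the members of $A'$ are $(\rho^+,K^+)$-steep for a bounded $K^+$. ∎

We now return to the original columns.

**Theorem 1.** *Given a monotone counter game without resets, one can compute $M$ with the following property. For every $z$, there is a partition of $\mathbb Z$ into at most $M$ intervals such that, on each residue class modulo $M$ within each interval, each frontier is constantly $+\infty$, constantly $-\infty$, or $M$-straight with a slope in $\{i/M:|i|\le M^2\}$.*

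*Proof.* Consider first the finite range $[-m,m]$. Cut it according to Lemma 3. Apply Lemmas 4 and 8 to each sufficiently long piece, and turn the boundedly many leftover columns into singletons. Slope $\sigma$ in a folded game corresponds to slope $\sigma/P$ on a residue class modulo $P$. So the claim holds on $[-m,m]$ if $M$ is the factorial of a sufficiently large bounded number. This $M$ does not depend on $m$.

Now let $m\to\infty$. Along a subsequence, the number of pieces, the slopes and the infinite values are constant, and each cut point is constant or tends to $\pm\infty$. The limiting partition works, since straightness concerns only two columns at a time. ∎

### 4.3 Computing the winning regions

Theorem 1 bounds the number of pieces but does not locate them. We will treat their positions as new parameters. Once these are fixed, only a strip of bounded width remains undecided.

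A **strip game** is a parity game on $\mathcal K\times\mathbb Z$, where $\mathcal K$ is finite and determines the owner and the priority. Its edges lead from $(\kappa,t)$ to $(\kappa',t+e)$ with $|e|\le D$. For each $(\kappa,e,\kappa')$, a Presburger formula in $t$ and a tuple $\pi$ of parameters says whether the edge is present. A player who cannot move loses.

**Lemma 9.** *In a strip game, the set of $(t,\pi)$ such that Eve wins from $(\kappa,t)$ is effectively Presburger.*

*Proof.* Eliminate quantifiers from the edge conditions. Distinguish finitely many Presburger cases, according to the residues of $\pi$ and the truth values of the atoms that do not contain $t$. In each case, the edge conditions are Boolean combinations of congruences on $t$ and comparisons $t\le t_i$. Here $t_1,\dots,t_h$ are Presburger-definable functions of $\pi$.

The winning region of a parity game is defined by a $\mu$-calculus formula [10], and hence in monadic second-order logic. A set of positions is a $\mathcal K$-tuple of subsets of $\mathbb Z$. So winning from $(\kappa,t)$ is expressed by a monadic second-order formula over $(\mathbb Z,<,0)$ whose free variables are $t,t_1,\dots,t_h$.

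Distinguish the signs of these variables and fold $\mathbb Z$ onto $\mathbb N$. By Büchi's theorem [6], the formula can be translated into a finite automaton. The automaton reads an infinite word that is blank except for marks at $|t|,|t_1|,\dots,|t_h|$. The powers of its transition relation on the blank letter are ultimately periodic, with computable threshold and period. Acceptance is therefore a computable Presburger condition on the order of the marks and the lengths of the blank blocks. ∎

**Theorem 2.** *For every monotone counter game and every location $q$, the set $\{(\xi,z):\xi\in W_q(z)\}$ is effectively Presburger.*

*Proof.* We use induction on the number of locations that are not tests. If there are none, there is nothing to prove. Otherwise let $q^*$ have the highest priority among them, and put $W^*=W_{q^*}$.

*Step 1: a Presburger family containing $W^*$.* If $\Gamma$ has resets, its winning regions are strongly monotone. The winning region of a reset is then empty, the whole plane, or a half-plane $y\le c$ or $x\ge c$. Replace each reset by a test that ranges over these sets, using new parameters. For the right values of the new parameters, no winning region changes. Take $M$ from Theorem 1 for this game without resets.

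Each frontier $F_q$ is within $M+1$ of a function $h_q$ with the same infinite values and the following form. On each residue class in each of at most $M$ intervals, $h_q(t)$ is $+\infty$, $-\infty$ or $\lfloor\sigma t\rfloor+c$, where $c\in\mathbb Z$ and $\sigma$ belongs to a fixed finite set. Let a tuple $\pi$ of integers encode the new parameters and the cut points, slopes, offsets and infinite values of all the $h_q$. The length of $\pi$ is fixed, and $h_q(t)$ is Presburger definable from $t$ and $\pi$.

For arbitrary $\pi$ and $z$, form a strip game with positions $(q,i,t)$ for $|i|\le M+1$, together with winning and losing sinks. When $h_q(t)$ is finite, the position $(q,i,t)$ stands for $(q,t,h_q(t)+i)$ and inherits its moves. A move that ends below the strip of the target location is redirected to a sink won by Eve. A move that ends above it is redirected to a sink won by Adam. All points count as below the strip where $h_q=+\infty$, and as above it where $h_q=-\infty$. A test leads to the sink given by its outcome.

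Let $X_{\pi,z}$ consist of the points that, at location $q^*$, lie below the strip or lie in it and are won by Eve in the strip game. By Lemma 9 this family is effectively Presburger. If $\pi$ encodes correct data for $z$, then every sink has been awarded to the true winner, so $X_{\pi,z}=W^*(z)$.

Finally, replace $X_{\pi,z}$ by $\emptyset$ whenever it is not monotone or, if $\Gamma$ has resets, not strongly monotone. These are Presburger conditions on $(\pi,z)$. The family still contains $W^*(z)$ for every $z$.

*Step 2: selecting $W^*$ from the family.* Let $\Gamma[X]$ be $\Gamma$ with $q^*$ replaced by a test carrying the set $X$. Let $\Phi(X)$ be the set of $\xi$ such that, in one move of $\Gamma$ from $(q^*,\xi)$, Eve can ensure reaching a position that she wins in $\Gamma[X]$. Then $\Phi(W^*)=W^*$.

The game $\Gamma[X_{\pi,z}]$ is a monotone counter game with parameters $(\pi,z)$ and fewer locations that are not tests. By induction, the family $\Phi(X_{\pi,z})$ is effectively Presburger.

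Suppose that the priority of $q^*$ is even and that $X\subseteq\Phi(X)$. From a point of $X$, Eve ensures a position that she wins in $\Gamma[X]$ and then follows a winning strategy for that game. If the play returns to $q^*$, it does so inside $X$, and she starts again. She wins if there are finitely many returns, and also if there are infinitely many. Thus $X\subseteq W^*$. Since $W^*$ belongs to the family,

$$W^*(z)=\bigcup_\pi\,\{X_{\pi,z}:X_{\pi,z}\subseteq\Phi(X_{\pi,z})\}.$$

If the priority is odd and $\Phi(X)\subseteq X$, determinacy and the same argument show that Adam wins from every point outside $X$. In that case

$$W^*(z)=\bigcap_\pi\,\{X_{\pi,z}:\Phi(X_{\pi,z})\subseteq X_{\pi,z}\}.$$

Both expressions are Presburger definitions, since they quantify only over tuples of integers. The other winning regions of $\Gamma$ are those of $\Gamma[W^*]$, and the induction hypothesis computes them. ∎

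## 5 Model checking

**Theorem 3.** *Given an admissible HDMAS with churn, a state $s$ and a state formula $\varphi$, the set of assignments under which $\varphi$ holds at $s$ is effectively Presburger. In particular, model checking is decidable for admissible models.*

*Proof.* We use induction on formulae. We prove at the same time that, at each state, each atom defines an effectively Presburger set of populations and assignments. For each assignment, the set of populations is monotone in $\mathbb N^2$, and strongly monotone under truncation.

Only the strategic operators need an argument. It suffices to treat $\langle\!\langle\bullet\rangle\!\rangle\chi$, since $\langle\!\langle\tau_1,\tau_2\rangle\!\rangle\chi$ is obtained by substitution.

Let $At$ be the set of atoms of $\chi$. Construct a deterministic parity automaton $\mathcal A$ for $\chi$ over the alphabet $2^{At}$, with all states reachable [11]. Since atoms occur only positively in $\chi$, enlarging the letters of an accepted word gives an accepted word.

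*The announcement game.* Consider a turn-based game on configurations paired with states of $\mathcal A$. At $(s,C,N)$, Eve announces a set $V$ of atoms that are true there and a set $T$ with $(C,N)\in\mathrm{Force}_{s,T}$. Adam picks a transition in $T$, which is executed, and $\mathcal A$ reads $V$. At $\top$ the automaton reads $At$ forever, and at $\bot$ it reads $\emptyset$ forever. Eve wins if $\mathcal A$ accepts.

Eve wins this game exactly when the controller can enforce $\chi$. Given a winning strategy of the controller, she announces all true atoms and the set of transitions that the adversary can produce against the prescribed distribution. Conversely, given a winning strategy of Eve, the controller plays witnesses for her sets $T$. The true letters then contain the announced ones.

*The counter game.* We implement the announcement game with the point $(x,y)$ in the role of $(C,N)$. For $Y\subseteq\mathbb N^2$, put

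$$\widehat Y=Y\cup\{(x,y):x\ge0>y\}.$$

If $Y$ is monotone, or strongly monotone, in $\mathbb N^2$, then $\widehat Y$ has the same property in $\mathbb Z^2$.

The main locations are the pairs $(s,\kappa)$, where $\kappa$ is a state of $\mathcal A$. They carry the priority of $\kappa$, and all other locations have priority $0$. At $(s,\kappa)$, Eve chooses any pair $(V,T)$. Adam then has two options.

- He may move to the test $\widehat Y$, where $Y$ is the set of populations at which the announcement is legal. By Lemma 1 and the induction hypothesis, $Y$ is effectively Presburger and has the required monotonicity.
- He may pick a transition $(s,g,d,s')\in T$. This adds $d$ to the point, and $\mathcal A$ reads $V$ and moves to a state $\kappa'$.

If some variable has a negative value, we take $Y=\emptyset$. It remains to handle shortages before the play proceeds to $(s',\kappa')$.

*Defeat.* If $\mathcal A$ accepts $\emptyset^\omega$ from $\kappa'$, it accepts every word from there, and we end the play with a win for Eve. If it rejects $At^\omega$, it rejects every word, and we end the play with a win for Adam.

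Otherwise Adam may move to the test $x\ge0$. If he declines, Eve may move to the test $y<0$. If she declines too, the play proceeds. Thus Adam can win at once if $x<0$, and Eve can win at once if $x\ge0>y$. In the remaining case, a player who calls one of these tests loses. So the counter game and the announcement game have the same winners on $\mathbb N^2$.

*Truncation.* Here the model is quiet, so all tests are strongly monotone and resets are available. After the update, Eve may reset $x$, and then Adam may reset $y$.

Suppose that Eve wins the announcement game. She simulates her strategy and resets exactly when $x<0$. At main locations this maintains $x=C$ and $y\le N$, where $(C,N)$ is the simulated population. Her announcements therefore pass all tests, and she wins.

Conversely, suppose that she wins the counter game. She simulates it against an Adam who resets exactly when $y<0$. This maintains $x\le C$ and $y=N$. Her announcements must pass the test at $(x,y)$, so they are legal at $(C,N)$, and she wins the announcement game.

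Under either convention, $\langle\!\langle\bullet\rangle\!\rangle\chi$ defines at $s$ the set $W_{(s,\kappa_0)}\cap\mathbb N^2$, where $\kappa_0$ is the initial state of $\mathcal A$. This set has the required monotonicity, and it is effectively Presburger by Theorem 2. ∎

For instance, one can compute a Presburger definition of the least number of controllable agents that can enforce an objective, as a partial function of the number of opponents and the parameters.

## 6 Limits of decidability

We now show that admissibility, the restriction to two populations, and bounded churn cannot simply be dropped.

**Theorem 4.** *For given initial populations, it is undecidable whether the controller can enforce $\mathsf F\,halt$ in each of the following classes.*

1. *HDMAS with churn that use truncation and need not be quiet.*
2. *Quiet models extended to two types of controllable agents and one type of uncontrollable agents, where each type has its own non-idle action and updates lie in $\mathbb Z^3$.*
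3. *Quiet models extended with transitions that multiply both populations by a positive rational constant, rounding down.*

*Claims 2 and 3 hold under either convention.*

*Proof.* We reduce from the halting problem for two-counter machines started with both counters at zero [17]. Their instructions are increments and conditional decrements, which branch on whether the counter is zero. The state of the model stores the current instruction. The states *halt* and *fail* are absorbing.

(1) Use $C$ and $N$ as the counters, with $\varepsilon$ as the only action, so that $x_\varepsilon=C+N$. Store the parity of $C+N$ in the state. For a conditional decrement, first subtract $1$ from the relevant population. Then use a guard to compare the parity of $x_\varepsilon$ with the stored one. The parity is unchanged exactly when the counter was zero. The unique play from $(0,0)$ thus simulates the machine.

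(2) Store the counters in the controllable populations $C_1,C_2$, and maintain $N=C_1+C_2$ by updating $N$ along with them. Redundant counters are used in a similar way in [7]. Let $x_1,x_2,x_3$ count the non-idle actions of the three types. A conditional decrement of the first counter has three transitions:

- if $x_1\ge1$, decrement and take the nonzero branch;
- if $x_1=0$ and $x_2\ge x_3$, take the zero branch;
- otherwise go to *fail*.

The second counter is treated symmetrically. No shortage ever occurs. If all controllable agents always act, the play follows the machine. If all uncontrollable agents always act, it follows the machine or enters *fail*. So the controller wins exactly when the machine halts.

(3) Represent the counter values $i,j$ by $C=N=m=2^i3^j$. Increments multiply by $2$ or by $3$. A conditional decrement must test whether $p$ divides $m$, for $p\in\{2,3\}$. Use two non-idle actions $e,f$ and the following transitions:

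- if $x_e>x_f$, go to *halt*;
- if $x_e<x_f$, go to *fail*;
- if $x_e=x_f$ and $p\mid x_e$, multiply by $1/p$ and take the nonzero branch;
- otherwise take the zero branch.

If all controllable agents perform $e$, then either $x_e=x_f=m$ or the play enters *halt*. If all uncontrollable agents perform $f$, then either $x_e=x_f=m$ or the play enters *fail*. So the controller wins from $(1,1)$ exactly when the machine halts. ∎

## 7 Concluding remarks

In admissible models, strategic abilities remain Presburger definable when transitions add, remove and convert fixed numbers of agents. Under the defeat convention this rests on homogeneity alone, and no idle action is needed. The invisible idle action of [8] has a separate role: it is what makes truncation at zero decidable.

Two questions remain. First, each level of the induction in Theorem 2 introduces new parameters and quantifiers, and we do not know whether model checking has elementary complexity. Second, the algorithm computes winning regions but not finite descriptions of winning strategies. We do not know whether monotone counter games always have Presburger-definable winning strategies.
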